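# Underactuated Source Seeking by Bounded Surge Force Tuning: Exact Convergence Without Dither

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a force-actuated planar vehicle with unactuated sway and diagonal inertia and damping. It turns under a constant yaw torque and measures only the noise-free value of a static field at its position. We construct a smooth, time-invariant surge force law with four internal states. It uses no dither and no vehicle or field parameters, and its thrust is positive and below any prescribed bound. For every nonzero torque and every smooth field with a single critical point, compact sublevel sets, and bounded Hessian, the position converges to the source and the linear velocity converges to zero from every initial state. The source is Lyapunov stable when two controller amplitudes are counted in the initial deviation. If the minimum is nondegenerate, each solution converges exponentially, at a rate that may depend on the solution. Without the Hessian bound, the results hold semi-globally. The earlier theorem for this problem asserts semi-global practical stability for small torques under a dithered law, and we show that it fails as stated.

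**Index Terms.** Extremum seeking, source seeking, planar underactuated vehicles, averaging, adaptive control, partial-state stability.

## I. Introduction

### A. Motivation

Source seeking uses extremum seeking (ES) [2] to guide a vehicle that cannot locate itself but can sense a signal. A boat makes the task difficult. Its inputs act on accelerations, it slides sideways when it turns, and no actuator opposes the slide.

Wang, Nersesov, Ashrafiuon, Naseradinmousavi, and Krstić [1] posed this problem with a constant yaw torque and a surge force driven by the measured signal. Their main result [1, Theorem 3] asserts semi-global practical asymptotic stability of the linear motion for sufficiently small torques. Better accuracy requires a faster dither and a proportionally larger, reversing thrust. We show that the same sensor and actuators can bring the vehicle exactly to the source, with bounded forward thrust and any nonzero torque.

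### B. Related Results

*Practically Convergent Seekers.* Turning steadily while tuning the forward motion goes back to the unicycle design in [3]; see also [4]. Symmetric product averaging [5] led to designs for mechanical systems [1], [6], [7]. For a torque-controlled unicycle, the recent work [8] proves local practical stability from the scalar measurement, and semi-global practical stability when velocities are also measured. For a kinematic vehicle, [9] obtains semi-global practical convergence with adaptive probing, while its forward-only variant leaves a residual motion. Global practical stability for static maps is established in [10].

*Exactly Convergent Seekers.* Exact convergence is obtained in [11] when the optimal value is known, and in [12], [13] when it is not. The unbiased ES of [14] converges exponentially. That result is local and needs a gain condition involving the Hessian. The method is applied in [15] to a velocity-controlled unicycle in a quadratic field. These works do not treat a force-actuated vehicle with unactuated sway.

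*Ideas Used in This Paper.* Navigation without a dither appears in [16]. Sampling a field along a circular path, with adaptive normalization of the signal, is the mechanism of sperm chemotaxis in [17], where curvature is modulated. The use of a lag in the speed response to direct motion is studied in [18]. Scaling the probing amplitude with a gradient estimate appears in [19], and [20] points out that a vanishing amplitude can stop a seeker at the wrong point. Our adaptation of the small parameter follows the exponential weighting idea of universal adaptive stabilization [21].

### C. Main Contributions

1. We show that extra thrust on the high-cost side of a steady turn moves the center of the turn downhill. This follows from an explicit sign formula, valid for all positive inertia and damping coefficients and every nonzero yaw rate (Proposition 2).

2. We prove global exact convergence and partial-state stability for smooth fields with one critical point, compact sublevel sets, and bounded Hessian (Theorem 2). Convergence is exponential at a nondegenerate minimum. One controller serves all vehicles, torques, and fields in the class. Nonlinear drag is allowed unless the hull is round in the sense of Section II-A. For fields of arbitrary growth the result is semi-global (Corollary 1). To our knowledge, these are the first exact convergence results for the problem of [1].

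3. We give a counterexample to [1, Theorem 3] for every linearly damped hull, gain, and nonzero torque (Proposition 3). Our proofs use no result of [1].

### D. Outline

Section II states the problem and two properties of the vehicle. Section III gives the counterexample and analyzes the motion of the turning center. Section IV contains the adaptive scheme and the main theorem, and Section V concludes. Two lemmas are proved in the Appendices.

### E. Notation

We identify $\mathbb R^2$ with $\mathbb C$ for positions and gradients, and write $\langle z,z'\rangle=\operatorname{Re}(\bar zz')$. The Euclidean norm is $|\cdot|$, and $\mathbf e_1=[1,0]^\top$. The letter $C$ and the constants in $O(\cdot)$ depend only on the vehicle, the field, the torque $c$, and the gain $k$. Constants $C_R$ may also depend on a radius $R$. Positive constants $K,\kappa$ may depend on the solution. All may change from line to line. Differential inequalities hold almost everywhere.

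## II. Problem Statement

### A. Model of Planar Underactuated Vehicles

Let $z=x+iy$ be the position, $\theta$ the heading, and $v=(v_x,v_y,\omega)$ the body-frame velocity. The vehicle obeys

$$\dot z=e^{i\theta}(v_x+iv_y),\qquad \dot\theta=\omega,\tag{1a}$$

$$m_1\dot v_x=m_2v_y\omega-d_1(v)v_x+u_1,\tag{1b}$$

$$m_2\dot v_y=-m_1v_x\omega-d_2(v)v_y,\tag{1c}$$

$$m_3\dot\omega=(m_1-m_2)v_xv_y-d_3(\omega)\omega+u_2,\tag{1d}$$

with $m_1,m_2,m_3>0$. For constant $d_j>0$ this is the boat model of [1]. Throughout, $u_2=c$ is a nonzero constant.

**Assumption 1.**

(a) For some $\underline d>0$, the functions $d_1,d_2:\mathbb R^3\to[\underline d,\infty)$ are globally Lipschitz, $d_3$ is locally Lipschitz, and $\omega\mapsto(d_3(\omega)-\underline d)\omega$ is nondecreasing.

(b) Let $\omega^*\ne0$ be the unique solution of $d_3(\omega^*)\omega^*=c$, and put $d_j^*=d_j(0,0,\omega^*)$ for $j=1,2$. Call the hull *round* if $m_1=m_2$ and $d_1^*=d_2^*$. If the hull is round, then $d_1$ and $d_2$ are constant.

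All constant positive damping coefficients satisfy Assumption 1. So does linear-plus-quadratic drag on a hull with $m_1\ne m_2$.

### B. Control/Optimization Objective

**Assumption 2.** The field $\rho:\mathbb R^2\to\mathbb R$ is $C^\infty$ and has exactly one critical point $z^\star$. For every $z$, the set $\{z':\rho(z')\le\rho(z)\}$ is compact.

**Assumption 3.** The Hessian of $\rho$ is bounded.

Thus $z^\star$ is the unique minimizer. Neither $\rho^\star=\rho(z^\star)$ nor the Hessian bound is known. Convexity is not required, and bounded fields such as $1-e^{-|z|^2}$ are admitted. Compactness of sublevel sets is not listed in [1], but the global Lyapunov argument there needs the stronger property of radial unboundedness. We will use

$$\Omega(\delta)=\max\Big\{|z-z^\star|:\ \rho(z)\le\max_{|z'-z^\star|\le\delta}\rho(z')\Big\}.$$

By Assumption 2, $\Omega$ is finite and nondecreasing, $\Omega(\delta)\ge\delta$, and $\Omega(\delta)\to0$ as $\delta\to0$.

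The goal is to drive the linear motion coordinates

$$\xi=(z-z^\star,v_x,v_y)$$

to zero using only the measurement $\rho(z(t))$.

### C. Momentum Dissipation

Put $p=[m_1v_x,m_2v_y]^\top$, $\tilde\omega=\omega-\omega^*$, and $\lambda=\underline d/\max_jm_j$. The following elementary estimate takes the place of the shifted passivity used in [1]. It puts no restriction on the torque.

**Proposition 1.** *Under Assumption 1, the solutions of (1) satisfy*

$$\tfrac{d}{dt}|p|\le-\lambda|p|+|u_1|,\qquad \tfrac{d}{dt}|\tilde\omega|\le-\lambda|\tilde\omega|+C|p|^2,\tag{2}$$

$$|\xi(t)|\le C_0\Big(|\xi(0)|+\int_0^t|u_1|\Big),\tag{3}$$

*where $C_0$ depends only on the vehicle.*

*Proof.* In the variable $p$, the Coriolis terms of (1b)–(1c) equal $\omega[p_2,-p_1]^\top$, which is orthogonal to $p$. This gives the first inequality in (2). The second follows from (1d) and the monotonicity in Assumption 1(a). Integrating the first bounds $|p(t)|+\lambda\int_0^t|p|$ by $|p(0)|+\int_0^t|u_1|$. Since $|\dot z|\le|p|/\min\{m_1,m_2\}$, (3) follows. ∎

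### D. Geometry of the Steady Turn

Equations (1a)–(1c) can be written as

$$\dot z=e^{i\theta}Bp,\qquad \dot p=Ap+\mathbf e_1u_1+f,\qquad |f|\le C|p|\,(|p|+|\tilde\omega|),\tag{4}$$

where

$$A=\begin{bmatrix}-d_1^*/m_1&\omega^*\\-\omega^*&-d_2^*/m_2\end{bmatrix},\qquad B=\begin{bmatrix}\dfrac1{m_1}&\dfrac i{m_2}\end{bmatrix}.$$

Since $A+A^\top\le-2\lambda I$, we may define

$$N=-B(A+i\omega^*I)^{-1},\qquad g=N\mathbf e_1,\qquad r=-\frac{BA^{-1}\mathbf e_1}{i\omega^*}.\tag{5}$$

In the linearized model, unit thrust produces a circular motion in which the vehicle is displaced by $re^{i\theta}$ from the center. An additional unit impulse shifts that center by $ge^{i\theta}$. The next result says that the shift always points away from the vehicle's side of the circle.

**Proposition 2.** *Under Assumption 1, $r\neq0$ and $\beta:=-\operatorname{Re}(g\bar r)/|r|^2>0$. More precisely, with the stars omitted and $\mu=m_1d_2+m_2d_1$,*

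$$\operatorname{Re}(g\bar r)=-\frac{m_1\big[d_2^3+(m_1+m_2)\mu\omega^2\big]}{(d_1^2d_2^2+\mu^2\omega^2)(d_1d_2+m_1m_2\omega^2)}.\tag{6}$$

*Proof.* For imaginary $\varsigma$,

$$B(\varsigma I-A)^{-1}\mathbf e_1=\frac{m_2\varsigma+d_2-im_1\omega}{(m_1\varsigma+d_1)(m_2\varsigma+d_2)+m_1m_2\omega^2}.$$

Taking $\varsigma=-i\omega$ and $\varsigma=0$ gives

$$g=\frac{d_2-i(m_1+m_2)\omega}{d_1d_2-i\mu\omega},\qquad i\omega r=\frac{d_2-im_1\omega}{d_1d_2+m_1m_2\omega^2}.$$

Hence $g\,\overline{i\omega r}$ is a fraction with the denominator of (6) and the numerator

$$\big(d_2^2+m_1(m_1+m_2)\omega^2-im_2d_2\omega\big)(d_1d_2+i\mu\omega).$$

The imaginary part of this product is $\omega m_1[d_2^3+(m_1+m_2)\mu\omega^2]$. Finally, $\operatorname{Im}(g\,\overline{i\omega r})=-\omega\operatorname{Re}(g\bar r)$. ∎

## III. Turning-Center Approximations

### A. Motivational Example

With the dither frequency denoted by $\nu$, the law of [1] is

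$$u_1=k\nu\cos(\nu t)\rho(z),\qquad u_2=c.\tag{7}$$

**Proposition 3.** *Let $d_1,d_2,d_3$ be positive constants, $\rho(z)=|z|^2$, $k>0$, and $c\ne0$. There are an initial state and a radius $r_0>\sqrt{d_1d_2}/k$, both independent of $\nu$, such that the solution of (1), (7) satisfies $|z(t)|\to r_0$ as $\nu\to\infty$, uniformly on every bounded time interval.*

*Proof.* Replace $v_x$ by $v_x-(k/m_1)\rho(z)\sin(\nu t)$, which leaves the initial state unchanged. The new vector field is smooth and depends on $\nu$ only through a periodic dependence on $\nu t$. Its average is (1) with

$$u_1=-\frac{k^2}{2m_1}\rho\,\langle\nabla\rho,e^{i\theta}\rangle=-\frac{k^2}{m_1}|z|^2\langle z,e^{i\theta}\rangle .$$

By periodic averaging [22, Theorem 10.4], as $\nu\to\infty$ the solution converges to the averaged solution, uniformly on any compact interval on which the latter exists. It therefore suffices to find a circular solution of the averaged system.

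For constants $h>0$ and $\omega\ne0$, take

$$\theta=\omega t,\quad z=h(m_1\omega+id_2)e^{i\omega t},\quad v_x=-hd_2\omega,\quad v_y=hm_1\omega^2 .$$

Equations (1a) and (1c) hold identically. Equation (1b) holds if $k^2|z|^2=d_1d_2+m_1m_2\omega^2$, which determines $h$. Then (1d) becomes

$$c=d_3\omega+(m_1-m_2)m_1d_2\,\omega^3\,\frac{d_1d_2+m_1m_2\omega^2}{k^2(d_2^2+m_1^2\omega^2)}.$$

The right side is continuous, odd, and unbounded in $\omega$, so it equals $c$ at some $\omega\ne0$. ∎

The stability notion in [1, Definition 3] requires a time, independent of all large $\nu$, after which $|z|\le r_0/2$. Hence [1, Theorem 3] fails as stated, however small the torque. The circle also contradicts the global attractivity of the averaged system, which [1] derives by a small-gain argument. The example does not rule out local convergence, and it does not dispute the experiments in [1].

### B. Turning-Center Approximations

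We discard the dither and let the turn itself probe the field. For $k>0$, consider

$$u_1=ka\,(1+\varepsilon^2\tanh s),\qquad a=\varepsilon^3\alpha,\qquad s=\frac{\rho(z)-\eta}{a\alpha},\tag{8a}$$

$$\dot\eta=\varepsilon\,(\rho(z)-\eta),\tag{8b}$$

$$\dot\alpha=\varepsilon^4\alpha\,(2\tanh^2s-1-\alpha),\qquad\alpha(0)\in(0,1).\tag{8c}$$

The thrust is raised when the signal exceeds its running mean $\eta$. The amplitude $\alpha$ follows the slope of the field. In this section, $\varepsilon(\cdot)$ is any $C^1$ function with

$$0<\varepsilon<1,\qquad-\varepsilon^7\le\dot\varepsilon\le0.\tag{9}$$

Then $\varepsilon(t)^{-6}\le\varepsilon(0)^{-6}+6t$, so $\int_0^\infty\varepsilon^j=\infty$ for $1\le j\le6$. Moreover, $\alpha$ stays in $(0,1)$, and

$$|\dot a|\le5\varepsilon^4a,\qquad k(1-\varepsilon(0)^2)\,a\le u_1\le2ka.\tag{10}$$

By Proposition 1, solutions exist for all $t\ge0$.

Define the momentum error, the *turning center*, and the gradient at that center by

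$$\tilde p=p+kaA^{-1}\mathbf e_1,\qquad\zeta=z+e^{i\theta}(N\tilde p-kra),\qquad\gamma=\nabla\rho(\zeta).\tag{11}$$

The errors in the next lemma scale with the amplitude. This is what permits exact convergence.

**Lemma 1.** *Let Assumptions 1 and 3 hold, with $\nabla\rho(z^\star)=0$. There is $\varepsilon^*\in(0,1)$ with the following property for every $R>0$. If $\varepsilon(0)\le\varepsilon^*$ and*

$$|\xi(0)|+|\omega(0)|+|\eta(0)|\le R,\tag{12}$$

*then the solution of (1), (8), (9) admits a time $t_1\ge0$ such that*

$$\sqrt{a(t_1)}+\int_0^{t_1}a\,dt\le C_R\,a(0)^{1/4}\tag{13}$$

*and, for all $t\ge t_1$,*

$$|p|+|z-\zeta|=O(a),\qquad\tilde\omega=O(a^2),\tag{14}$$

$$\dot\zeta=k\varepsilon^5\alpha\,\big[ge^{i\theta}\tanh s+O(\varepsilon)\big],\tag{15}$$

$$s=\frac k\alpha\langle\gamma,re^{i\theta}\rangle+O\Big(\frac{\varepsilon|\gamma|}{\alpha}+\varepsilon^3\Big).\tag{16}$$

Appendix A contains the proof. Below we reduce $\varepsilon^*$ finitely many times, always independently of $R$ and of the solution.

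Let $T=2\pi/|\omega^*|$ and $t_n=t_1+(n-1)T$. A subscript $n$ denotes the value at $t_n$. Put $q_n=k|r||\gamma_n|/\alpha_n$ and

$$\Phi_1(q)=\frac1{2\pi}\int_0^{2\pi}\cos\varphi\,\tanh(q\cos\varphi)\,d\varphi,\qquad\Phi_2(q)=\frac1{2\pi}\int_0^{2\pi}\tanh^2(q\cos\varphi)\,d\varphi .$$

The function $\Phi_1$ is positive and increasing for $q>0$. Also, $2\Phi_2(q)\le q^2$, and $\Phi_2(q)\to1$ as $q\to\infty$.

**Lemma 2.** *In the setting of Lemma 1, for all $n\ge1$,*

$$|\zeta_{n+1}-\zeta_n|\le C\varepsilon_n^5\alpha_n,\tag{17}$$

$$q_{n+1}=\big(q_n+O(\varepsilon_n^5)\big)\,\alpha_n/\alpha_{n+1},\tag{18}$$

$$\log(\alpha_{n+1}/\alpha_n)=T\varepsilon_n^4\big[2\Phi_2(q_n)-1-\alpha_n+O(\sqrt{\varepsilon_n})\big],\tag{19}$$

$$\rho(\zeta_{n+1})-\rho(\zeta_n)=-T\varepsilon_n^5\alpha_n^2\big[\beta q_n\Phi_1(q_n)+O\big(\sqrt{\varepsilon_n}\,(1+q_n)\big)\big].\tag{20}$$

*Proof.* On $[t_n,t_{n+1}]$, the ratios $\varepsilon/\varepsilon_n$ and $\alpha/\alpha_n$ are $1+O(\varepsilon_n^4)$. By (15) and Assumption 3, both $\zeta-\zeta_n$ and $\gamma-\gamma_n$ are $O(\varepsilon_n^5\alpha_n)$. This proves (17) and (18).

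Write $\gamma_n=|\gamma_n|e^{i\psi}$, with $\psi$ arbitrary if $\gamma_n=0$, and set

$$\varphi(t)=\theta_n+\omega^*(t-t_n)+\arg r-\psi .$$

By (14) and (16),

$$e^{i\theta}=\frac{\bar r}{|r|}e^{i\psi}e^{i\varphi}+O(\varepsilon_n),\qquad s=q_n\cos\varphi+O\big(\varepsilon_n(1+q_n)\big).$$

The times at which $|\cos\varphi|<\sqrt{\varepsilon_n}$ have total length $O(\sqrt{\varepsilon_n})$. At all other times,

$$s=\big(1+O(\sqrt{\varepsilon_n})\big)q_n\cos\varphi+O(\varepsilon_n).$$

Since $|\tanh'x|\le1$ and $|x\tanh'x|\le1$ for all $x$, we obtain

$$\int_{t_n}^{t_{n+1}}\big|\tanh s-\tanh(q_n\cos\varphi)\big|\,dt=O(\sqrt{\varepsilon_n}),$$

uniformly in $q_n$. Integrating (8c) now gives (19).

The function $\sin\varphi\tanh(q\cos\varphi)$ has mean zero. Integrating (15) therefore gives

$$\zeta_{n+1}-\zeta_n=kT\varepsilon_n^5\alpha_n\Big[\frac{g\bar r}{|r|}e^{i\psi}\Phi_1(q_n)+O(\sqrt{\varepsilon_n})\Big].$$

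Insert this into $\rho(\zeta_{n+1})-\rho(\zeta_n)=\langle\gamma_n,\zeta_{n+1}-\zeta_n\rangle+O(\varepsilon_n^{10}\alpha_n^2)$ and use $k|\gamma_n|=q_n\alpha_n/|r|$. The result is (20). ∎

**Theorem 1.** *Let Assumptions 1–3 hold. There is $\varepsilon^*\in(0,1)$ such that every solution of (1), (8), (9) with $\varepsilon(0)\le\varepsilon^*$ has the following properties.*

1. *$\xi(t)\to0$ and $\alpha(t)\to0$.*
2. *If (12) holds, then*
$$\sup_{t\ge0}|\xi(t)|\le C\,\Omega(\delta_0),\qquad\delta_0=C_0|\xi(0)|+C_R\,a(0)^{1/6}.\tag{21}$$
3. *If $\nabla^2\rho(z^\star)>0$, then*
$$|\xi(t)|+\alpha(t)\big(1+|s(t)|\big)\le K\exp\Big(-\kappa\int_0^t\varepsilon^5\Big).\tag{22}$$

*Proof.* Fix $R$ satisfying (12). For small $\varepsilon^*$, (19), (20), and Proposition 2 give

$$q_n\le\tfrac12\ \Longrightarrow\ \alpha_{n+1}\le\alpha_ne^{-T\varepsilon_n^4/2},\tag{23}$$

$$q_n\ge\tfrac14\ \Longrightarrow\ \rho(\zeta_{n+1})-\rho(\zeta_n)\le-C^{-1}\varepsilon_n^5\alpha_n^2q_n.\tag{24}$$

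The condition $q_n\ge1/4$ persists once it holds. If $1/4\le q_n\le1/2$, then (18) and (23) give

$$q_{n+1}\ge q_n(1-C\varepsilon_n^5)e^{T\varepsilon_n^4/2}\ge q_n.$$

If $q_n>1/2$, then $q_{n+1}\ge q_n(1-C\varepsilon_n^4)\ge1/4$. Let $n_0\le\infty$ be the first index with $q_n\ge1/4$.

First, we prove (21). For $n<n_0$, (17) and (23) give $|\zeta_{n+1}-\zeta_n|\le C\varepsilon_1(\alpha_n-\alpha_{n+1})$. Summing,

$$|\zeta_n-\zeta_1|\le C\varepsilon_1\alpha_1\le Ca_1^{1/3}\qquad(n\le n_0).$$

By (3), (13), and (14), we can choose $C_R$ in $\delta_0$ so that

$$a_1\le\delta_0,\qquad\sup_{[0,t_1]}|\xi|\le\delta_0,\qquad|\zeta_n-z^\star|\le\delta_0\quad(n\le n_0).\tag{25}$$

From $n_0$ on, $\rho(\zeta_n)$ decreases by (24). Hence $|\zeta_n-z^\star|\le\Omega(\delta_0)$ for all $n$. We have $\alpha_n\le\alpha_1$ for $n<n_0$, and $\alpha_n\le4k|r||\gamma_n|$ for $n\ge n_0$. Thus $a_n\le C\Omega(\delta_0)$. By Lemma 1, on $[t_n,t_{n+1}]$,

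$$|\xi|\le|\zeta_n-z^\star|+Ca_n,\qquad\alpha(1+|s|)\le C(\alpha_n+|\gamma_n|).\tag{26}$$

This proves (21).

Second, suppose $n_0=\infty$. Then (23) and $q_n<1/4$ give

$$\alpha_n+|\gamma_n|\le C\exp\Big(-\tfrac12\int_{t_1}^{t_n}\varepsilon^4\Big)\to0 .$$

The sequence $\zeta_n$ is bounded and $z^\star$ is the only critical point, so $\zeta_n\to z^\star$. If $\nabla^2\rho(z^\star)>0$, then $|\zeta_n-z^\star|\le C|\gamma_n|$ for large $n$. Items 1 and 3 follow from (26).

Third, suppose $n_0<\infty$. We claim that $q_n$ is bounded. Since $\gamma_n$ is bounded, $\alpha_n=k|r||\gamma_n|/q_n$ is small whenever $q_n$ is large. So there is $\bar q\ge1$ such that $q_n\ge\bar q$ implies $2\Phi_2(q_n)-1-\alpha_n\ge3/4$. For such $n$, (18) and (19) give

$$q_{n+1}\le q_n(1+C\varepsilon_n^5)e^{-T\varepsilon_n^4/2}\le q_n.$$

For every $n$ we have $q_{n+1}\le2(q_n+1)$, and the claim follows.

Thus $\alpha_n$ and $|\gamma_n|$ are comparable for $n\ge n_0$, and (24) yields

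$$\rho(\zeta_{n+1})-\rho(\zeta_n)\le-\kappa\varepsilon_n^5|\gamma_n|^2 .$$

Since $\sum\varepsilon_n^5=\infty$, a subsequence of $\gamma_n$ tends to zero, and $\zeta_n\to z^\star$ along it. Monotonicity gives $\rho(\zeta_n)\to\rho^\star$. Hence $\zeta_n\to z^\star$ and $\alpha_n\to0$, which proves item 1.

If $\nabla^2\rho(z^\star)>0$, then $|\nabla\rho|^2$, $\rho-\rho^\star$, and $|z-z^\star|^2$ are comparable near $z^\star$. For large $n$, therefore,

$$\rho(\zeta_{n+1})-\rho^\star\le(1-\kappa\varepsilon_n^5)\big(\rho(\zeta_n)-\rho^\star\big).$$

Together with $T\varepsilon_n^5\ge\int_{t_n}^{t_{n+1}}\varepsilon^5$ and (26), this proves item 3. ∎

**Remark 1.** A constant $\varepsilon\le\varepsilon^*$ satisfies (9). The two-state law (8) is then already globally and exactly convergent. However, $\varepsilon^*$ depends on the vehicle and the field. The next section removes the need to know it.

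## IV. Source Seeking for Underactuated Vehicles

### A. Source Seeking Scheme

We complete (8) with

$$\dot b=-\varepsilon^6b,\qquad\dot\varepsilon=-\varepsilon^7\tanh X,\qquad X=\frac{\alpha^2(1+s^2)}{b^2}.\tag{27}$$

The state $b$ is a decaying benchmark. The parameter $\varepsilon$ falls at a rate comparable to $\varepsilon^7$ as long as the amplitude $\alpha$ or the measured slope $\alpha|s|$ exceeds that benchmark. Every $\varepsilon(\cdot)$ generated in this way satisfies (9).

The closed loop (1), (8), (27) is autonomous and locally Lipschitz on

$$\mathcal X=\{(z,\theta,v,\eta,\alpha,b,\varepsilon)\}=\mathbb C\times\mathbb S^1\times\mathbb R^3\times\mathbb R\times(0,1)^3 .$$

### B. Stability Analysis

**Theorem 2.** *Let $c\ne0$ and $k>0$ be arbitrary, and let Assumptions 1–3 hold. The closed loop (1), (8), (27) has the following properties.*

1. *(Bounded forward thrust.) Every solution exists and stays in $\mathcal X$ for all $t\ge0$, and $0<u_1(t)<2k$.*
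2. *(Partial-state stability.) For all $R_0,\delta>0$ there is $\delta'>0$ such that*
$$|\xi(0)|+\alpha(0)+b(0)\le\delta',\qquad|\omega(0)|+|\eta(0)|\le R_0$$
*imply $|\xi(t)|\le\delta$ for all $t\ge0$, whatever $\theta(0)$ and $\varepsilon(0)$ are.*
3. *(Global exact convergence.) Every solution satisfies $\xi\to0$, $u_1\to0$, $\omega\to\omega^*$, and $\eta\to\rho^\star$. On each compact set of initial states in $\mathcal X$, $\xi$ is uniformly bounded and converges uniformly.*
4. *(Exponential convergence.) If $\nabla^2\rho(z^\star)>0$, then for each solution there are $K,\kappa>0$ with $|\xi(t)|+u_1(t)\le Ke^{-\kappa t}$.*

The parameter $\varepsilon$ may never reach the range covered by Theorem 1. The following lemma, proved in Appendix B, shows that the vehicle cannot then stop at a wrong point. It does not require $\varepsilon$ to be small.

**Lemma 3.** *Let Assumptions 1 and 2 hold, and consider a solution of (1), (8), (9). If $a$ decays exponentially and $\int_0^\infty\tanh(\alpha^2s^2)\,dt<\infty$, then $\xi\to0$ exponentially.*

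*Proof of Theorem 2.* The logarithmic derivatives of $\alpha$, $b$, and $\varepsilon$ are bounded. The states $b$ and $\varepsilon$ decrease, and $\dot\alpha\le\alpha(1-\alpha)$. So all three stay in $(0,1)$. Item 1 follows from (10), Proposition 1, and the linearity of (8b).

Take $\varepsilon^*$ from Theorem 1, and let $\tau=\inf\{t\ge0:\varepsilon(t)\le\varepsilon^*\}\in[0,\infty]$. Since $\frac d{dt}\varepsilon^{-6}=6\tanh X$,

$$\int_0^\tau\tanh X\,dt\le\tfrac16(\varepsilon^*)^{-6}.\tag{28}$$

We have $X\ge1$ whenever $\alpha\ge b$. Hence the set $\{t<\tau:\alpha\ge b\}$ has measure at most $(\varepsilon^*)^{-6}$. Because $\frac d{dt}\log(\alpha/b)\le2$, it follows that $\alpha/b\le C\max\{1,\alpha(0)/b(0)\}$ on $[0,\tau)$. Therefore

$$\alpha(t)\le C\big(\alpha(0)+b(0)\big)e^{-(\varepsilon^*)^6t},\qquad0\le t<\tau.\tag{29}$$

*Convergence.* If $\tau=\infty$, then (28), (29), and $X\ge\alpha^2s^2$ verify the hypotheses of Lemma 3. So $\xi$, $\alpha$, and $u_1$ decay exponentially. If $\tau<\infty$, Theorem 1 applies from time $\tau$ and gives $\xi\to0$ and $\alpha\to0$. In both cases $\omega\to\omega^*$ by (2). Since $\int_0^\infty\varepsilon=\int_0^\infty\varepsilon^6=\infty$, we also have $\eta\to\rho^\star$ and $b\to0$.

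*Exponential rate.* Only the case $\tau<\infty$ remains. By (22), it suffices to show that $\varepsilon$ has a positive limit. Suppose that $\varepsilon\to0$. Then (22) and (27) give

$$X\le K\exp\Big(-\int_0^t(2\kappa\varepsilon^5-2\varepsilon^6)\Big)\le K'\exp\Big(-\kappa\int_0^t\varepsilon^5\Big)$$

for some $K'$. Consequently,

$$-\frac d{dt}\log\varepsilon\le\varepsilon^6X\le K'\varepsilon^5\exp\Big(-\kappa\int_0^t\varepsilon^5\Big).$$

The right side has integral at most $K'/\kappa$, which contradicts $\varepsilon\to0$. This proves item 4.

*Stability.* Assume the premises of item 2 with $\delta'\le1$. By (3) and (29), $|\xi|+a\le C\delta'$ up to time $\tau$. If $\tau<\infty$, then (2) and (8b) show that the state at time $\tau$ satisfies (12), with $R$ depending only on $R_0$. Applying (21) from that time gives

$$\sup_{t\ge\tau}|\xi(t)|\le C\,\Omega\big(C_R(\delta')^{1/6}\big).$$

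Both bounds tend to zero with $\delta'$, which proves item 2.

*Uniformity.* Given $\delta>0$, take $\delta'$ from item 2 with $R_0=|\omega^*|+|\rho^\star|+1$. Every solution enters the open set

$$\{|\xi|+\alpha+b<\delta',\ |\omega|+|\eta|<R_0\}$$

and satisfies $|\xi|\le\delta$ from then on. By continuous dependence and a finite covering, the entry times are bounded on each compact set of initial states. Before entry, (3) and $u_1<2k$ bound $\xi$ uniformly. This completes item 3. ∎

**Corollary 1.** *Let $c\ne0$ and $k>0$, and suppose only Assumptions 1 and 2. For every $R>0$ there is $\hat\varepsilon>0$ such that the conclusions of Theorem 2 hold for the initial states in $\mathcal X$ that satisfy (12) and $\varepsilon(0)\le\hat\varepsilon$.*

*Proof.* Enlarge $R$ so that $R\ge|\omega^*|+|\rho^\star|+2$, and put $R'=\Omega(C_0R+1)$. Let $\hat\rho$ be smooth, compactly supported, and equal to $\rho$ on the disk $\mathcal D=\{|z-z^\star|\le R'+1\}$. Lemmas 1 and 2 apply to $\hat\rho$, and so do (23)–(25).

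Consider the solution driven by $\hat\rho$. Choose $\hat\varepsilon\le\varepsilon^*$ so small that $\delta_0\le C_0R+1$, and that $z$ and $\zeta$ stay within distance $1$ of $\zeta_n$ on each $[t_n,t_{n+1}]$. By (25), $|\zeta_n-z^\star|\le R'$ for $n\le n_0$.

If $n\ge n_0$ and $\rho(\zeta_n)\le\rho(\zeta_{n_0})$, then $|\zeta_n-z^\star|\le R'$, so $\zeta_{n+1}\in\mathcal D$. Inequality (24) then holds for $\rho$ itself, and $\rho(\zeta_{n+1})\le\rho(\zeta_{n_0})$. By induction, the vehicle never leaves $\mathcal D$, so the solution is also the one driven by $\rho$.

The rest of the proof of Theorem 1 takes place in $\mathcal D$ and is unchanged. The proof of Theorem 2 then applies with $\tau=0$. For $\delta'\le1$, the open set used there lies in the region (12). ∎

**Remark 2.** Item 2 must restrict the controller's initial state. Suppose a deterministic causal controller with a fixed initial state made $\xi=0$ stable for all fields. It would have to answer every constant measurement with zero thrust, since the vehicle might be at rest at the source. A vehicle at rest anywhere else would then never move.

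## V. Conclusions

For smooth fields with one critical point, compact sublevel sets, and bounded Hessian, a constant torque and a bounded forward thrust bring the vehicle (1) exactly to the source from every initial state. The controller needs no dither and no model information. At a nondegenerate minimum the convergence is exponential, and without the Hessian bound the result is semi-global.

The results are theoretical, and we report no simulations or experiments. The powers of $\varepsilon$ were chosen to keep the proofs simple, so the guaranteed convergence may be slow. The law divides the filtered measurement by a vanishing amplitude, and we have not analyzed measurement noise or currents. Faster rates and robustness to these effects remain open.

## Appendix A: Proof of Lemma 1

We use the following comparison. Let $h,W\ge0$ be locally Lipschitz, and let $\ell>0$ and $F\ge0$ be continuous. Suppose that

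$$\dot h\le-\ell(h-W)+F,\qquad \dot W\ge-\tfrac12\ell W-F.$$

Then $\frac d{dt}(h-2W)\le-\ell(h-2W)+3F$, and hence

$$h(t)\le2W(t)+e^{-\int_0^t\ell}\Big(h(0)+3\int_0^te^{\int_0^{t'}\ell}F(t')\,dt'\Big).\tag{30}$$

The symbol $\mathcal E$ denotes any term bounded by $C_R(1+t)^je^{-\lambda t}$, where $j$ is an absolute constant.

*1) Vehicle.* For small $\varepsilon^*$, the logarithmic derivatives of $a$, $a^2$, and $\varepsilon^2a$ exceed $-\lambda/2$. Applying (30) with $\ell=\lambda$ to the two inequalities (2) in turn, and then using (4), gives

$$p=O(a)+\mathcal E,\qquad\tilde\omega=O(a^2)+\mathcal E,\qquad f=O(a^2)+\mathcal E.\tag{31}$$

By (4), (8a), and (11),

$$\dot{\tilde p}=A\tilde p+k\varepsilon^2a\tanh(s)\,\mathbf e_1+f+k\dot aA^{-1}\mathbf e_1 .$$

Since $a\le\varepsilon^3$, another application of (30) gives $\tilde p=O(\varepsilon^2a)+\mathcal E$.

Now $Bp=B\tilde p+i\omega^*kra$ and $B+N(A+i\omega^*I)=0$. Differentiating $\zeta$ therefore gives

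$$e^{-i\theta}\dot\zeta=kg\varepsilon^2a\tanh s+i\tilde\omega(N\tilde p-kra)+Nf+k\dot a\,(NA^{-1}\mathbf e_1-r).$$

It follows that

$$\dot\zeta=kg\varepsilon^2ae^{i\theta}\tanh s+O(\varepsilon^3a)+\mathcal E,\qquad z-\zeta=krae^{i\theta}+O(\varepsilon^2a)+\mathcal E.\tag{32}$$

By Assumption 3, $\dot\gamma=O(\varepsilon^2a)+\mathcal E$ and $|\gamma|\le C_R(1+t)$. In particular, $|\gamma|\mathcal E$ is again of type $\mathcal E$.

*2) Filter.* Set

$$W=a(\varepsilon|\gamma|+a),\qquad w=ka\langle\gamma,re^{i\theta}\rangle,\qquad\hat w=ka\Big\langle\gamma,\frac{re^{i\theta}}{i\omega^*}\Big\rangle .$$

Taylor's formula and (31)–(32) give

$$\rho(z)-\rho(\zeta)=w+O(W)+\mathcal E,\qquad\tfrac d{dt}\rho(\zeta)=O(\varepsilon W)+\mathcal E,$$

$$\dot{\hat w}=w+O(W)+\mathcal E,\qquad\varepsilon\hat w=O(W),\qquad\dot W=O(\varepsilon^3W)+\mathcal E .$$

Let $\chi=\eta-\rho(\zeta)-\varepsilon\hat w$. Then

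$$\rho(z)-\eta=w-\chi+O(W)+\mathcal E.$$

When $\chi$ is differentiated using (8b), the terms $\varepsilon w$ cancel, leaving

$$\dot\chi=-\varepsilon\chi+O(\varepsilon W)+\mathcal E .$$

Put $\sigma(t)=\int_0^t\varepsilon$. For $\varepsilon^*\le\lambda/2$, we have $|\mathcal E|\le C_Re^{-\sigma}$ and $\int_0^\infty e^\sigma|\mathcal E|\,dt\le C_R$. Also $|\chi(0)|\le C_R$. For small $\varepsilon^*$, (30) applies with $\ell=\varepsilon$ and gives $|\chi|\le CW+C_Re^{-\sigma}$. Hence

$$|\rho(z)-\eta-w|\le CW+C_Re^{-\sigma}.\tag{33}$$

*3) Choice of $t_1$.* Fix $M_R\ge1$ such that all the $R$-dependent terms in (31)–(33) are bounded by $M_Re^{-\sigma}$. Since $\sigma\to\infty$, we can define $t_1$ by

$$e^{\sigma(t_1)/2}=M_R/a(0)^2 .$$

For small $\varepsilon^*$, (10) gives $|\dot a|\le\varepsilon a/8$, so $a(0)e^{-\sigma/8}\le a\le a(0)e^{\sigma/8}$.

For $t\ge t_1$, it follows that $M_Re^{-\sigma}\le a(0)^2e^{-\sigma/2}\le a^2$. Since $a^2\le\varepsilon^3a$ and $a^2\le W$, the estimates (31)–(33) reduce to (14)–(16), with constants independent of $R$.

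For $t\le t_1$, we have $\sqrt a\le\sqrt{a(0)}\,e^{\sigma/16}\le M_R^{1/8}a(0)^{1/4}$. Because $a\le\varepsilon\sqrt a$,

$$\int_0^{t_1}a\,dt\le\sqrt{a(0)}\int_0^{\sigma(t_1)}e^{\sigma/16}\,d\sigma\le16M_R^{1/8}a(0)^{1/4}.$$

This proves (13). ∎

## Appendix B: Proof of Lemma 3

By (2) and (10), $p$ and $\tilde\omega$ decay exponentially, and $z$ converges exponentially to some $z_\infty$. We must show that $\gamma_\infty=\nabla\rho(z_\infty)$ vanishes. Suppose it does not, and rotate the inertial frame so that $\gamma_\infty=i|\gamma_\infty|$.

Since $\omega\to\omega^*\ne0$, there are times $\tau_n\to\infty$ with $e^{i\theta(\tau_n)}=1$. For a fixed $S>0$, write $p^n(t)=p(\tau_n+t)$ for $t\in[0,S]$, and likewise for the other signals. In this appendix, $a_n=a(\tau_n)$ and $\tilde\rho=\rho(z)-\eta$. On $[0,S]$, three facts hold:

- $e^{i\theta^n(t)}\to e^{i\omega^*t}$ uniformly.
- By (10), $a^n/a_n$ and $u_1^n/a_n$ lie between two positive constants independent of $n$.
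- $\tilde\rho^n/a_n\to0$ in measure, because $\tilde\rho/a=\alpha s$ and $\tanh(\alpha^2s^2)$ is integrable.

*1) The hull is not round.* Take $S=\pi/|\omega^*|$ and $\Lambda_n=a_n+|p^n(0)|+|\tilde\rho^n(0)|$. By (2), (4), and

$$\dot{\tilde\rho}=-\varepsilon\tilde\rho+\langle\nabla\rho(z),e^{i\theta}Bp\rangle,\tag{34}$$

the functions $p^n/\Lambda_n$ and $\tilde\rho^n/\Lambda_n$ are uniformly bounded and uniformly Lipschitz. Hence $\tilde\rho^n/\Lambda_n\to0$ uniformly.

Along a subsequence, $p^n/\Lambda_n\to P$ uniformly, $a_n/\Lambda_n\to\bar a$, and $u_1^n/\Lambda_n\to U$ weak-$*$ in $L^\infty$. Passing to the limit in the integrated forms of (4) and (34) gives

$$\dot P=AP+\mathbf e_1U,\qquad\operatorname{Im}(e^{i\omega^*t}BP)=0,\qquad U\ge\kappa\bar a\ge0,\qquad\bar a+|P(0)|=1 .$$

Thus the limit vehicle moves along a straight line while it spins. With $\vartheta=\omega^*t$, we can write $P=h\,[m_1\cos\vartheta,\,-m_2\sin\vartheta]^\top$ for a real Lipschitz function $h$. On $(0,S)$, the second row of the differential equation is

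$$m_2\dot h=\big[(m_1-m_2)\omega^*\cot\vartheta-d_2^*\big]h .$$

So on that interval $h$ either vanishes identically or never vanishes. The first row gives

$$U=h\Big[(m_1-m_2)\omega^*\Big(\frac{m_1\cos^2\vartheta}{m_2\sin\vartheta}-\sin\vartheta\Big)+\Big(d_1^*-\frac{m_1}{m_2}d_2^*\Big)\cos\vartheta\Big].$$

If $m_1\ne m_2$, the bracket has the sign of $m_1-m_2$ near $t=0$ and the opposite sign at $t=S/2$. If $m_1=m_2$, it equals $(d_1^*-d_2^*)\cos\vartheta$ with $d_1^*\ne d_2^*$, and again changes sign. Since $U\ge0$, we must have $h\equiv0$. Then $P=0$, $U=0$, and $\bar a=0$, which contradicts $\bar a+|P(0)|=1$.

*2) The hull is round.* Such a hull can coast along a line while spinning, so we separate the coasting motion from the forced motion. By Assumption 1(b), equations (1a)–(1c) reduce exactly to

$$m\ddot z+d\dot z=u_1e^{i\theta},\qquad m=m_1,\quad d=d_1 .$$

Hence

$$z^n(t)=z_n^0+z_n^1e^{-(d/m)t}+a_nZ_n(t).$$

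Here $z_n^1=-(m/d)\dot z(\tau_n)$, $z_n^0=z(\tau_n)-z_n^1\to z_\infty$, and $Z_n$ solves $m\ddot Z_n+d\dot Z_n=(u_1^n/a_n)e^{i\theta^n}$ with zero initial data.

The numbers $z_n^1$ decay exponentially in $\tau_n$, while $a_n\ge a(0)e^{-5\tau_n}$. So there is an integer $J\ge1$ with $|z_n^1|^{J+1}=o(a_n)$. Take $S=(J+2)\pi/|\omega^*|$. Let $\mathcal P$ be the finite-dimensional space of real polynomials of degree at most $J$ in $e^{-(d/m)t}$. By (8b) and Taylor's formula, uniformly on $[0,S]$,

$$\tilde\rho^n(t)+\int_0^t\varepsilon(\tau_n+t')\,\tilde\rho^n(t')\,dt'=\rho(z^n(t))-\eta(\tau_n)=\Pi_n(t)+a_n|\gamma_\infty|\operatorname{Im}Z_n(t)+o(a_n),\tag{35}$$

with $\Pi_n\in\mathcal P$.

Divide (35) by $\Lambda_n=a_n+\max_{[0,S]}|\tilde\rho^n|$. The integral term and the term containing $Z_n$ are then uniformly bounded and uniformly Lipschitz. It follows that $\Pi_n/\Lambda_n$ is bounded in $\mathcal P$, and that $\tilde\rho^n/\Lambda_n$ is relatively compact in $C[0,S]$. The latter tends to zero in measure, hence uniformly. This means that $\max_{[0,S]}|\tilde\rho^n|=o(a_n)$.

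Now divide (35) by $a_n$. Along a subsequence, $Z_n\to Z$ uniformly and $u_1^n/a_n\to U\ge\kappa>0$ weak-$*$. Since $\mathcal P$ is closed, $\operatorname{Im}Z\in\mathcal P$. Therefore

$$U(t)\sin(\omega^*t)=\operatorname{Im}(m\ddot Z+d\dot Z)$$

agrees almost everywhere with an element of $\mathcal P$. That element changes sign at least $J+1$ times on $(0,S)$. A nonzero element of $\mathcal P$ has at most $J$ zeros, which is a contradiction.

In both cases $\gamma_\infty=0$, so $z_\infty=z^\star$. ∎
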